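# Length-bounded elementary formal systems without auxiliary symbols

Claude

*Autonomous unpublished manuscript*

**Abstract**

Length-bounded elementary formal systems (EFS for short) define exactly the context-sensitive languages when auxiliary symbols may be added to the alphabet. In this paper we ask what is lost when they may not. Over any alphabet with at least two symbols, these systems still define all of NL and some PSPACE-complete languages. We first prove that they nevertheless miss a context-sensitive language accepted in nondeterministic quasi-polynomial time. Then we prove that their languages are closed under neither intersection nor complementation, unless the exponential hierarchy collapses to NEXP. Both results rest on one fact: the derivations from almost every word soon run into derivations from other words.

## 1. Introduction

Arikawa, Shinohara and Yamamoto [1] proposed Smullyan's EFS [15] as a common framework for language learning. The length-bounded EFS's are central to it. They have a locally finite refinement operator [1], and those with a bounded number of axioms are inferable from positive data [13].

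By Theorem 4.2 of [1], every context-sensitive language over $\Sigma$ is obtained from a length-bounded EFS over a *larger* alphabet. Koide and Shinohara [10] later built nonterminal symbols into the definition of EFS. However, a learner that writes its hypotheses in the alphabet of its examples has no such symbols. We denote by $\mathrm{LB}(\Sigma)$ the class of languages its length-bounded hypotheses define.

In this paper we ask whether this class can express conjunction and negation. The clause $p(x)\leftarrow p_1(x),p_2(x)$ is not length-bounded. With auxiliary symbols it can always be eliminated, and so can negation [8, 16]. We show that neither can be eliminated without them if $\mathrm{NEXP}\ne\mathrm{coNEXP}$, or more generally if the exponential hierarchy does not collapse to NEXP. With no hypothesis, we show that $\mathrm{LB}(\Sigma)$ misses a context-sensitive language in $\mathrm{NTIME}(2^{O(\log^3 n)})$.

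The closest earlier work concerns machines that may only overwrite their input with input symbols. Hemaspaandra, Mukherji and Tantau [7] deduced from the space hierarchies of Feldman and Owings [4] and Seiferas [12] that such *overhead-free* machines miss some context-sensitive languages. Those arguments supply only an exponential time bound for the missing languages. Our method puts one in NP. Cook et al. [3] studied functions computed in place, and showed that permutations so computed can be inverted in average polynomial time. Their argument comes from catalytic computation [2]: computations on different inputs cannot meet, so most of them are short. We borrow this way of counting. For acceptors, though, computations do meet and may be exponentially long, and our task is to exploit the meetings.

Section 2 contains definitions. In Section 3 we compare length-bounded EFS's with in-place machines. In Section 4 we prove the merging property and the unconditional separation. In Section 5 we treat conjunction and negation.

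## 2. Preliminaries

We fix an alphabet $\Sigma=\{0,\ldots,k-1\}$ with $k\ge2$. Words of equal length are ordered lexicographically, and $\nu(w)$ is the number that $w$ denotes in base $k$. Complements are taken in $\Sigma^+$, logarithms are binary, and $\#A$ is the cardinality of $A$.

**Definition.** A *term* is a nonempty word of symbols and variables. An *atom* is an expression $A=p(\pi_1,\ldots,\pi_r)$, where $p$ is a predicate symbol of arity $r\ge1$ and the $\pi_i$ are terms. Its length is $|A|=|\pi_1|+\cdots+|\pi_r|$. An *EFS* $S$ is given by a finite set of clauses $A\leftarrow B_1,\ldots,B_q$ $(q\ge0)$, called *axioms*.

Substitutions replace variables by terms, so they never erase. An expression without variables is *ground*. The *provable* atoms form the least set that contains the head of a ground instance of an axiom whenever it contains the body. For a unary $p$ we put $L(S,p)=\{w\in\Sigma^+\mid p(w)\text{ is provable}\}$.

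**Definition.** A clause is *length-bounded* if $|A\theta|\ge|B_1\theta|+\cdots+|B_q\theta|$ for all substitutions $\theta$. An EFS is length-bounded if all its axioms are. The class $\mathrm{LB}(\Sigma)$ consists of the languages $L(S,p)$ with $S$ a length-bounded EFS over $\Sigma$.

**Lemma 2.1** (Arikawa et al. [1]). *A clause is length-bounded if and only if its head is at least as long as its whole body, and each variable occurs at least as often in the head as in the whole body.*

We fix a binary coding of the pairs $(S,p)$ in which the axioms are written out in full. The code length $\ell$ then bounds the number of predicate symbols, their arities, the number of axioms, and the numbers of atoms and variables in each axiom.

The context-sensitive languages are those in $\mathrm{NSPACE}(n)$, and this class is closed under complementation [8, 16]. For $j\ge1$, let $\mathrm{EH}_j$ be the class of sets accepted in time $2^{n^{O(1)}}$ by alternating machines with at most $j$ blocks of quantifiers, the first existential. The *exponential hierarchy* is $\mathrm{EH}=\bigcup_j\mathrm{EH}_j$. We have $\mathrm{EH}_1=\mathrm{NEXP}$, and $\mathrm{NEXP}\ne\mathrm{coNEXP}$ implies $\mathrm{EH}\ne\mathrm{NEXP}$.

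## 3. Length-bounded EFS as an in-place machine

In this section we show that a length-bounded EFS can rewrite a word freely, but can remember little besides that word.

### 3.1. Simulation of automata

**Definition.** An *in-place automaton* has a nondeterministic finite control and a fixed number of two-way heads, which start on the first input cell and stay on the input. It senses the scanned symbols, which heads coincide, and which heads are on the first or last cell. In one step it changes its state and either moves a head by one cell or overwrites a scanned cell with a symbol of $\Sigma$.

With one head, this is the overhead-free machine of [7].

**Lemma 3.1.** *The language of an in-place automaton is $L(S,p)$ for a length-bounded EFS $S$ over $\Sigma$, in which every derivation from $\leftarrow p(w)$ follows a computation on $w$ step by step.*

**Proof.** Cut the tape into the scanned cells and the maximal nonempty blocks of unscanned cells. Represent a configuration by $q(v_1,\ldots,v_r)$, where $v_1,\ldots,v_r$ are these pieces in order, and $q$ records $r$, the state, and the piece on which each head stands. Finitely many predicate symbols suffice.

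For each possible step we write clauses whose heads list the pieces before the step and whose bodies list them after it. Scanned symbols are written as constants and blocks as distinct variables. The exception is a block that a head enters. It is written as $a$ if it has length one, and otherwise as $ax$ or $xa$ according to the direction, with one clause for each case and each $a\in\Sigma$. A typical clause is
$$q(x,b,ay)\leftarrow q'(xb,a,y).$$
Both sides have the same length and contain each variable once, so Lemma 2.1 applies.

We add $q(x_1,\ldots,x_r)\leftarrow$ for every accepting $q$. Finally, for each $a\in\Sigma$ we add $p(a)\leftarrow q_1(a)$ and $p(ax)\leftarrow q_2(a,x)$, where $q_1,q_2$ describe the initial configurations. □

**Proposition 3.1.** (1) *$\mathrm{LB}(\Sigma)$ contains every language $L\subseteq\Sigma^+$ in NL, and it contains a PSPACE-complete language.*

(2) *Every language $L\subseteq\Sigma^+$ in $\mathrm{DSPACE}(\sqrt n)$ is definable by a length-bounded EFS with one auxiliary symbol.*

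**Proof.** (1) Languages in NL are accepted by multihead two-way nondeterministic automata [6]. If $L$ is a PSPACE-complete context-sensitive language and $c$ is large enough, then an in-place automaton accepts $\{w10^{c|w|}\mid w\in L\}$ by using the padding as work space.

(2) Choose $r$ with $k^r\le(k+1)^{r-1}$. An in-place automaton over $k+1$ symbols checks that its input is in $\Sigma^+$, and recodes each complete block of $r$ symbols by $r-1$ symbols. This frees $\lfloor n/r\rfloor$ cells, which is enough for all but finitely many inputs. □

### 3.2. The number of goals

**Definition.** A *search graph for length $n$* is a finite directed graph with a vertex $\Box$ and a vertex $g(w)$ for each $w\in\Sigma^n$. It *accepts* $w$ if it has a path from $g(w)$ to $\Box$. We write $N$ for the number of vertices and $\Delta\ge1$ for a bound on the out-degrees.

We use the familiar device of solving the smallest subproblem first.

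**Lemma 3.2.** *Let $S$ be length-bounded, let $(S,p)$ have code length $\ell$, and let $n\ge2$. There is a search graph $\mathcal G(S,p,n)$ that accepts exactly $L(S,p)\cap\Sigma^n$ and satisfies*
$$N\le k^n\,2^{\ell^2(\log n+1)^2},\qquad \Delta=\ell n^\ell .$$
*Its vertices can be stored and recognized, and the successors of a vertex enumerated, in space $O(n+\ell^2\log^2n)$ and time $\Delta(n+\ell)^{O(1)}$.*

**Proof.** The vertices are the ground goals $\leftarrow A_1,\ldots,A_m$ of total length at most $n$ such that
$$|A_1|\ge\cdots\ge|A_m|\quad\text{and}\quad |A_i|\ge\sum_{j\ge i+\ell}|A_j|\ \text{ for all } i. \tag{3.1}$$
We let $g(w)$ be $\leftarrow p(w)$ and $\Box$ be the empty goal. An edge replaces $A_m$ by the body $B_1,\ldots,B_q$ of a ground instance of an axiom with head $A_m$. The body is sorted by nonincreasing length, keeping ties in their original order.

We check that the result is a vertex. Since $\sum_j|B_j|\le|A_m|$, the total length does not grow and the lengths remain nonincreasing. For $i\le m-\ell$, the sum in (3.1) does not grow. For $m-\ell<i<m$, it involves only some of the $B_j$, so it is at most $|A_m|\le|A_i|$. For $i\ge m$, it is empty because $q\le\ell$.

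If a goal has a path to $\Box$, then its atoms are provable, by induction on the path. The converse follows by induction on the total size of their proof trees. Hence the graph accepts the right words.

Put $t_i=\sum_{j\ge i}|A_j|$. By (3.1) we have $t_i\ge2t_{i+\ell}$. As $t_1\le n$, it follows that $m\le\ell(\log n+1)$. A goal is determined by the catenation of its arguments, padded to length $n$, together with the predicate symbol and argument lengths of each atom. Therefore
$$N\le k^n(\ell n^\ell+1)^{\ell(\log n+1)}\le k^n2^{\ell^2(\log n+1)^2}.$$

By Lemma 2.1, every variable of an axiom occurs in its head. Thus a ground instance with head $A_m$ is determined by the axiom and the lengths of the words substituted for its variables. Trying these at most $\ell n^\ell$ choices gives the remaining bounds. □

## 4. Merging of derivations

There are not many more goals than words of length $n$. So most words cannot keep their derivations apart from those of other words for long. We now turn this observation into certificates.

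### 4.1. Certificates

Fix a search graph for length $n$ and an integer $T\ge1$.

**Definition.** Let $w\in\Sigma^n$ and let $P$ be a set of vertices. An *exit* is a vertex outside $P$ that is either $g(w)$ or a successor of a vertex in $P$. A *$T$-certificate* for $w$ consists of

1. a set $P$ with $\#P<T$ and $\Box\notin P$, and
2. for each exit $G$, a word $u_G\in\Sigma^n$ with $u_G<w$ and a path of at most $T$ edges from $g(u_G)$ to $G$.

The words $u_G$ are the *companions* of $w$ in the certificate. There are at most $\Delta T$ of them.

**Lemma 4.1.** *If $w$ is accepted, then every $T$-certificate for $w$ has an accepted companion.*

**Proof.** On a path from $g(w)$ to $\Box$, the first vertex $G$ outside $P$ is an exit. We can go from $g(u_G)$ to $G$, and then on to $\Box$. □

Let $B(u)$ be the set of vertices at distance at most $T$ from $g(u)$. Let $P(w)$ be the set of vertices reachable from $g(w)$ by a path that has no vertex in $\bigcup_{u<w}B(u)$. It is empty if $g(w)$ lies in this union.

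**Lemma 4.2.** (1) *A word $w$ has a $T$-certificate if and only if $\#P(w)<T$ and $\Box\notin P(w)$.*

(2) *At most $N/T+1$ words of $\Sigma^n$ have no $T$-certificate.*

**Proof.** (1) Every exit of $P(w)$ lies in $\bigcup_{u<w}B(u)$, which proves the if part. Conversely, take a certificate with set $P$. A path from $g(w)$ that does not stay in $P$ contains an exit, and hence meets the union. Thus $P(w)\subseteq P$.

(2) The sets $P(w)\cap B(w)$ are pairwise disjoint, because $P(w)$ avoids $B(u)$ for $u<w$. If $\#P(w)\ge T$, then the first $T$ vertices of a breadth-first search of $P(w)$ from $g(w)$ lie in $B(w)$. This can happen for at most $N/T$ words. If $\#P(w)<T$, then $P(w)\subseteq B(w)$, so at most one such word has $\Box\in P(w)$. □

The size of a certificate does not depend on the length of an accepting path, which may be exponential.

### 4.2. A language that needs auxiliary symbols

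**Theorem 4.1.** *There is a context-sensitive language $D\subseteq\Sigma^+$ in $\mathrm{NTIME}(2^{O(\log^3n)})$ that is not in $\mathrm{LB}(\Sigma)$.*

**Proof.** For even $n$, write the exponent of $2$ in $n$ in binary and delete the leading digit. This gives a string of length $\ell\le\log\log n$, and every string arises from infinitely many $n$. If the string codes a pair $(S,p)$ with $S$ length-bounded, put $T=2^{\lceil\log n\rceil^3}$ and
$$D\cap\Sigma^n=\{w\mid w\text{ has a $T$-certificate in }\mathcal G(S,p,n)\}.$$
For all other $n$, let $D\cap\Sigma^n$ be empty.

Suppose that $D=L(S,p)$ with $S$ length-bounded. Take $n$ that gives the code of $(S,p)$ and is so large that $N/T+1<k^n$, which is possible by Lemma 3.2. By Lemma 4.2(2), the set $D\cap\Sigma^n$ is nonempty. Its least word is accepted and has a certificate. By Lemma 4.1, a smaller word is also in $D\cap\Sigma^n$, a contradiction.

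A certificate can be guessed and checked in time polynomial in $n$, $\Delta$ and $T$. Since $\ell\le\log\log n$, this is $2^{O(\log^3n)}$.

It remains to show that $D\in\mathrm{NSPACE}(n)$. Vertices and counters up to $T$ take $O(n)$ bits. The relation $G\in\bigcup_{u<w}B(u)$ is accepted in nondeterministic linear space, by guessing $u$ and then a path, one edge at a time. Hence so is its complement. Therefore the relation $G\in P(w)$ is accepted in nondeterministic linear space, and again so is its complement. We can now run through all vertices, guess and verify for each whether it is in $P(w)$, and test the condition of Lemma 4.2(1). □

By Proposition 3.1(1), lowering the time bound to a polynomial would separate NP from NL. For automata with a fixed number of heads, it can be lowered.

**Theorem 4.2.** *For every $e\ge1$, some context-sensitive language in NP is accepted by no in-place automaton with $e$ heads. In particular, some context-sensitive language in NP has no nondeterministic overhead-free machine.*

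**Proof.** Repeat the preceding proof with codes of $e$-head automata. Use their configuration graphs, with an edge from each accepting configuration to a new vertex $\Box$. Then $N\le\ell n^ek^n+1$, and we may take $\Delta=\ell+1$. Hence $T=n^{e+1}$ suffices, and certificates are checked in polynomial time. □

## 5. Conjunction and negation for length-bounded EFS

We cut a word into halves and test each half against a *key*, which depends only on the length and is hard to compute. Either test can be made in place, since the other half serves as work space. We show that an EFS for both tests reveals information on the key through its certificates.

The tests are fingerprints modulo primes, as in Karp and Rabin [9]. The count in Lemma 5.1 is in the spirit of Nechiporuk's bound for rectifier networks [11]. Recovering a witness from excluded values follows Sivakumar [14], and the use of an extractor as a code is due to Ta-Shma and Zuckerman [17].

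### 5.1. Exclusion of keys

For a large integer $t$ we put
$$m=\lceil\log t\rceil,\qquad T=2^{m^3},\qquad\lambda=2m^3 .$$

**Definition.** A *key* is a triple $\tau=(\alpha,\beta_1,\beta_2)$ of integers in $[0,2^\lambda)$, identified with a string of $3\lambda$ bits. Let $r_\alpha$ be the $(2^\lambda+\alpha)$th prime. For $n=2h$ we define
$$K_n(\tau)=\{w_1w_2\mid w_j\in\Sigma^h\text{ and }\nu(w_j)\equiv\beta_j\pmod{r_\alpha}\text{ for }j=1,2\}.$$

We have $r_\alpha>2^\lambda$, and $r_\alpha=O(\lambda2^\lambda)$ by Chebyshev's estimate.

**Definition.** Let $S$ be length-bounded. A key $\tau$ is *excluded by $(S,p)$ at length $n$* if some $w\in K_n(\tau)$ has a $T$-certificate in $\mathcal G(S,p,n)$ with no companion in $K_n(\tau)$.

**Lemma 5.1.** *Fix $(S,p)$ and an integer $c\ge1$. Let $t$ be large, $t^c\le h\le2t^c$, and $n=2h$.*

(1) *If $L(S,p)\cap\Sigma^n=K_n(\tau)$, then $\tau$ is not excluded at length $n$.*

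(2) *The fraction of keys not excluded at length $n$ is at most $2^{-m^3+O(m^2)}$.*

(3) *That a key is excluded can be verified nondeterministically in time $2^{O(m^3)}$.*

*The implied constants depend only on $(S,p)$, $k$ and $c$.*

**Proof.** Part (1) is Lemma 4.1. Since $\log n=O(m)$, Lemma 3.2 gives $N\le k^n2^{O(m^2)}$ and $\Delta=2^{O(m)}$. Part (3) follows by computing $r_\alpha$ and guessing the word and its certificate.

For (2), fix one $T$-certificate for each word that has any. Call a pair $(w,\alpha)$, with $w=w_1w_2$, *bad* if $w$ has no certificate, or if some companion $u=u_1u_2$ satisfies
$$\nu(u_j)\equiv\nu(w_j)\pmod{r_\alpha}\qquad(j=1,2).$$
A companion differs from $w$, so one of the two differences $\nu(u_j)-\nu(w_j)$ is a nonzero integer of absolute value below $k^h$. That integer has at most $h\log k$ prime divisors. By Lemma 4.2(2), the number of bad pairs is therefore at most
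$$\Bigl(\frac NT+1\Bigr)2^\lambda+k^n\,\Delta T\,h\log k\ \le\ k^n\,2^\lambda\,2^{-m^3+O(m^2)}. \tag{5.1}$$
Here we used $2^\lambda=T^2$ and $T\le k^n$.

If $\tau=(\alpha,\beta_1,\beta_2)$ is not excluded, then all pairs in $K_n(\tau)\times\{\alpha\}$ are bad. These sets of pairs are disjoint for distinct keys, because $\beta_1,\beta_2<r_\alpha$. For large $t$ we have $k^h\ge r_\alpha$, so each of them has at least
$$\lfloor k^h/r_\alpha\rfloor^2\ \ge\ \frac{k^n}{4r_\alpha^2}\ =\ \Omega\bigl(k^n2^{-2\lambda}\lambda^{-2}\bigr)$$
elements. Dividing (5.1) by this bound, we find that at most $2^{3\lambda}2^{-m^3+O(m^2)}$ keys are not excluded. □

### 5.2. Listing procedure

Many keys may remain at a single length. To narrow the possibilities, we spread one long string over the keys of many lengths. We use the following case of the explicit extractors of [5].

**Lemma 5.2** (Guruswami, Umans and Vadhan [5]). *There is an integer $c_0$ with the following property. For all integers $t,\kappa$ with $1\le\kappa\le t/2$, and $d=c_0\lceil\log t\rceil$, there is a function $E:\{0,1\}^t\times\{0,1\}^d\to\{0,1\}^\kappa$, uniformly computable in time polynomial in $t$, such that whenever $Y\subseteq\{0,1\}^t$ and $\#Y\ge2^{2\kappa}$, the distribution of $E(z,s)$ for independent uniform $z\in Y$ and $s\in\{0,1\}^d$ is within statistical distance $1/4$ of uniform.*

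We take $\kappa=3\lambda$ and call the function $E_t$. Thus, if $\#Y\ge2^{6\lambda}$, every set containing at least half of the keys contains some $E_t(z,s)$ with $z\in Y$. We also regard $s$ as an integer in $[0,2^d)$.

**Definition.** A sequence of strings $y_t\in\{0,1\}^t$ $(t\ge1)$ is *listable* if there is a nondeterministic algorithm that, on input $t$, runs in time $2^{O(\log^3t)}$, has at least one successful run, and in every successful run outputs a subset of $\{0,1\}^t$ containing $y_t$.

**Theorem 5.1.** *Let $y_t\in\{0,1\}^t$ be computable in space $t^{O(1)}$. Then there are languages $L_1,L_2\subseteq\Sigma^+$ in $\mathrm{DSPACE}(\sqrt n)$ such that*

(1) *each is decided by a deterministic in-place automaton that always halts, and*

(2) *if $L_1\cap L_2\in\mathrm{LB}(\Sigma)$, then $(y_t)$ is listable.*

**Proof.** For $0\le i\le t$, let $y_{t,i}$ consist of the first $i$ bits of $y_t$ followed by $t-i$ zeros. For $0\le s<2^d$ put
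$$\sigma(t,i,s)=E_t(y_{t,i},s).$$
This key and its prime $r_\alpha$ can be computed in space $O(t^a)$ for some integer $a\ge1$. Choose integers $c\ge2a$ and $t_0$ such that $6\lambda\le t$ and $(t+1)2^d\le t^{c-1}$ for all $t\ge t_0$. For these $t$ put
$$h(t,i,s)=t^c+i2^d+s.$$
Then $t^c\le h(t,i,s)<t^c+t^{c-1}\le(t+1)^c$. Hence the value $h$ determines $(t,i,s)$, and it can be decoded in space $O(\log h)$.

For $j=1,2$, let $L_j$ consist of the words $w_1w_2$ such that $|w_1|=|w_2|=h(t,i,s)$ for some such triple, and
$$\nu(w_j)\equiv\beta_j\pmod{r_\alpha},\qquad\text{where }(\alpha,\beta_1,\beta_2)=\sigma(t,i,s).$$

A deterministic machine decides $L_j$ in space $O(\sqrt n)$. It decodes the length, computes the key and its prime, and reduces $\nu(w_j)$ in one pass over $w_j$. It never needs the contents of the other half. Thus an in-place automaton can find the middle of the input, overwrite the other half, and simulate the work tape there. The finitely many inputs for which this space is too small are handled by the finite control. This proves (1).

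Now let $L_1\cap L_2=L(S,p)$ with $S$ length-bounded over $\Sigma$. For $n=2h(t,i,s)$ we have
$$L(S,p)\cap\Sigma^n=K_n(\sigma(t,i,s)). \tag{5.2}$$
For large $t$ we run the following procedure. The remaining $y_t$ are stored in a table.

```
Procedure LIST;
Input: t;
Output: a set Y containing y_t;
begin
  Y := {0^t};
  for i := 1 to t do begin
    add to Y each string obtained from a member of Y
      by setting its i-th bit to 1;
    while #Y ≥ 2^(6λ) do begin
      guess z in Y and s < 2^d;
      verify nondeterministically that E_t(z,s) is excluded
        by (S,p) at length 2h(t,i,s), and abort if this fails;
      delete z from Y
    end
  end;
  output Y
end
```

By (5.2) and Lemma 5.1(1), the key $E_t(y_{t,i},s)$ is not excluded at length $2h(t,i,s)$, for any $s$. So $y_{t,i}$ is never deleted in stage $i$. By induction, $Y$ contains $y_{t,i}$ after stage $i$, and every output contains $y_t$.

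Next we show that a successful run exists. Let $X_i$ be the set of keys that are excluded at all the lengths $2h(t,i,s)$ with $0\le s<2^d$. By Lemma 5.1(2), the fraction of keys outside $X_i$ is at most
$$2^d\,2^{-m^3+O(m^2)}<\tfrac12$$
for large $t$, since $d=c_0m$. By Lemma 5.2, as long as $\#Y\ge2^{6\lambda}$ there are $z\in Y$ and $s$ with $E_t(z,s)\in X_i$. Hence every pass through the while loop has a successful guess.

Finally, $\#Y$ never exceeds $2^{6\lambda+1}$, so each of the $t$ stages makes at most that many deletions. By Lemma 5.1(3), the total time is $2^{O(m^3)}$. This proves (2). □

### 5.3. Closure properties

**Lemma 5.3.** *If every sequence $y_t\in\{0,1\}^t$ computable in space $t^{O(1)}$ is listable, then $\mathrm{EH}=\mathrm{NEXP}=\mathrm{coNEXP}$.*

**Proof.** Let $A\subseteq\{0,1\}^*$ be in $\mathrm{EH}_j$. For a large enough integer $b$, let $t(x)$ be the number with binary notation $1x0^{|x|^b}$. By padding the first block of guesses, we can write
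$$x\in A\iff\exists z\in\{0,1\}^{t(x)}\ R(x,z),$$
where $R$ lies in the class $\Pi^p_{j-1}$ of the polynomial hierarchy, and $\Pi^p_0=\mathrm P$. The number $t(x)$ determines $x$. For $x\in A$, let $y_{t(x)}$ be the least such $z$. For all other $t$, let $y_t=0^t$. This sequence is computable in space $t^{O(1)}$, so it is listable.

Now $x\notin A$ if and only if some successful run on $t(x)$ outputs a list all of whose members $z$ satisfy $\neg R(x,z)$. The run has length $2^{|x|^{O(1)}}$. The condition on the list is a conjunction of explicitly given $\Sigma^p_{j-1}$ conditions, so it is itself in $\Sigma^p_{j-1}$. Hence the complement of $A$ is in $\mathrm{EH}_{\max(j-1,1)}$.

For $j=1$ this gives $\mathrm{NEXP}=\mathrm{coNEXP}$. Induction on $j$ then gives $\mathrm{EH}_j=\mathrm{NEXP}$. □

We arrive at the main theorem.

**Theorem 5.2.** *Assume $\mathrm{EH}\ne\mathrm{NEXP}$, and let $\Sigma$ have at least two symbols. Then $\mathrm{LB}(\Sigma)$ is closed under neither intersection nor complementation. More precisely, there are languages $L_1,L_2$ such that*

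(1) *$L_1$, $L_2$, their complements, and the complement of $L_1\cap L_2$ are in $\mathrm{LB}(\Sigma)$, and*

(2) *$L_1\cap L_2$ is not in $\mathrm{LB}(\Sigma)$, although it is definable by a length-bounded EFS with one auxiliary symbol.*

**Proof.** By Lemma 5.3, some sequence computable in space $t^{O(1)}$ is not listable. Take $L_1,L_2$ for it from Theorem 5.1. They and their complements have in-place automata. So does the complement of $L_1\cap L_2$: the automaton chooses $j\in\{1,2\}$ and tests that the input is not in $L_j$. Thus (1) follows from Lemma 3.1. Part (2) follows from Theorem 5.1(2) and Proposition 3.1(2). □

The negation as failure rule of [1] infers $\neg p(w)$ when all derivations from $\leftarrow p(w)$ fail within a bounded number of steps. The last automaton above has two computations on each input, both finite. Applying Lemma 3.1 to it gives the following.

**Corollary 5.1.** *If $\mathrm{EH}\ne\mathrm{NEXP}$, there is a length-bounded EFS over $\Sigma$ in which every derivation from a ground goal $\leftarrow p(w)$ is finite, but the set of words $w$ for which negation as failure infers $\neg p(w)$ is not in $\mathrm{LB}(\Sigma)$.*

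## 6. Conclusion

We have shown that length-bounded EFS's need auxiliary symbols already for a context-sensitive language of nondeterministic quasi-polynomial complexity. Unless the exponential hierarchy collapses to NEXP, they also need them for conjunction and negation. A learner confined to the alphabet of its examples may therefore have correct hypotheses for two languages and none for their intersection. Under the same assumption, our languages show that in-place automata are not closed under intersection, and that the Immerman–Szelepcsényi theorem fails for them.

We do not know whether the assumption in Theorem 5.2 can be removed. The languages of Section 4 are diagonal, so they do not supply the natural example asked for in [7]. We also leave open whether axioms with several body atoms make $\mathrm{LB}(\Sigma)$ larger than the class accepted by in-place automata.
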